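\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
\newtheorem{corollary}[theorem]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[theorem]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Sl}{\operatorname{Sl}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
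\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Linear Sections of Hyperbolic Chain Control Sets on Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sets of subspaces fit into a uniformly hyperbolic chain control set of a right-invariant system on $\Sl(d,\K)$, when $d$ is allowed to be large. For $\K=\C$ or $\HH$ we prove that every nonempty compact set $X\subset\Gr_k(\K^n)$, including the whole Grassmannian, is the intersection of $\Gr_k(\K^n)$ with such a chain control set on some $\Gr_k(\K^d)$. For $\K=\R$ this holds if and only if the tautological bundle is orientable over $X$. We also show that on the flag manifolds of $\Sl(d,\R)$ a chain control set is uniformly hyperbolic exactly when the tautological bundles are orientable over it.
\end{abstract}

\section{Introduction}

A right-invariant control system on a non-compact semisimple Lie group $G$ has finitely many chain control sets on each flag manifold $\F_\Theta$. Each of them is a union of translates of a compact homogeneous submanifold, one translate for every control function (cf.~Braga Barros and San Martin \cite{BSM}). Da Silva and Kawan \cite{DK} proved that the chain control set is uniformly hyperbolic precisely when this submanifold is a point. On a projective space, for instance, a non-hyperbolic chain control set therefore contains a projective line, while a hyperbolic one is a continuous image of the convex set of control functions. This suggests that hyperbolic chain control sets are small, and leads to the question studied here: \emph{Which subsets of a flag manifold can lie in a hyperbolic chain control set? In particular, can such a set contain a projective line?} The work following \cite{DK} deals with the structure of the lift (Kawan \cite{Kaw}), the relation to control sets (Ayala, Da Silva and San Martin \cite{ADS}) and partial hyperbolicity (Da Silva and Kawan \cite{DK2}), and we have not found the question in the literature. The nearest results known to us concern attractors. San Martin and Santana \cite{SMS} and Santana \cite{San} determined the homotopy types of Lie semigroups and of their invariant control sets. In discrete time, Bochi and Gourmelon \cite{BG} found a dominated set of matrices whose multicones always have a component that meets some projective line in a disconnected set.

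We answer the question for the Grassmannians over $\K=\R,\C,\HH$, with the understanding that the dimension of the ambient vector space may be increased. There is exactly one obstruction. For every $G$, a hyperbolic chain control set lifts to the universal covering of $\F_\Theta$. This property characterizes hyperbolicity on all flag manifolds of $\Sl(d,\R)$ and on the maximal flag manifolds of split groups. It implies that the tautological bundle is orientable over a hyperbolic chain control set on a real Grassmannian, so real projective lines are excluded. Our main result, Theorem \ref{thm_main}, says that for every nonempty compact $X\subset\Gr_k(\K^n)$, subject to this orientability condition if $\K=\R$, there are $d$ and a system on $\Sl(d,\K)$ with a hyperbolic chain control set $E\subset\Gr_k(\K^d)$ such that
\begin{equation*}
  E\cap\Gr_k(\K^n)=X.
\end{equation*}
If the intersection is only required to lie in a given neighborhood of $X$, we can achieve that the Lie algebra rank condition holds and that $X\subset\inner E$. Thus a hyperbolic chain control set on a complex projective space may contain projective subspaces of any prescribed dimension. In particular, it may meet every hyperplane, and it need not be contractible in the flag manifold. The proof gives no upper bound for $d$.

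The construction starts from a bilinear system without any hyperbolicity, equipped with an output that vanishes along selected trajectories through $X$. We feed this output back through a filter with both stable and unstable modes. The selected trajectories are unaffected, and the filter can be chosen so that the closed loop is hyperbolic, provided that a certain map into the Grassmannian is null-homotopic. We arrange that the domain of this map is one-dimensional, which explains why only the fundamental group matters. Feeding back a filtered residual is an idea from observer design and the Youla--Ku\v{c}era parametrization. The existence of the filter rests on a non-causal variant of the approximation theorems of Fliess, Sussmann \cite{Sus} and Boyd and Chua \cite{BC}, and like them on the Stone--Weierstrass theorem.

The plan of the paper is the following. Section \ref{sec_prelim} collects the results on control systems and linear flows that we use. Section \ref{sec_cover} contains the obstruction and the resulting criterion for hyperbolicity. In Section \ref{sec_ext} we construct the feedback, and in Section \ref{sec_main} we select the trajectories and prove the main result.

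Concerning notation, $\K$-vector spaces are finite-dimensional right vector spaces with a Hermitian product, whose real part is written $\langle\cdot,\cdot\rangle$. We write $\End(V)$ for the real vector space of $\K$-linear endomorphisms and $\Gr_k(V)$, $0<k<\dim V$, for the Grassmannian of $k$-planes. If $V\subset V'$, then $\Gr_k(V)$ is regarded as a subset of $\Gr_k(V')$. The tautological bundle has the fiber $x$ over $x\in\Gr_k(V)$.

\section{Control Systems and Linear Flows}\label{sec_prelim}

In this section we fix the setting. General references are Colonius and Kliemann \cite{CK} and, for the Lie-theoretic notation, \cite{DK}.

\subsection{Chain Control Sets on Flag Manifolds}

Consider a control-affine system on a compact manifold with compact convex control range $U$. After passing to the affine hull of $U$ and translating, one may assume $0\in\inner U$. The set $\UC$ of measurable functions $u:\R\to U$ is compact and metrizable in the weak$^*$-topology, and the shift $\theta_tu=u(\cdot+t)$ is a chain transitive flow on it. With the solutions $\varphi(t,x,u)$, the control flow $\phi_t(u,x)=(\theta_tu,\varphi(t,x,u))$ is continuous. The chain control sets are the projections of its chain recurrent components. The component over a chain control set $E$ is its \emph{lift} $\{(u,x):\varphi(\R,x,u)\subset E\}$, see \cite[Thm.~4.1.4]{CK}. One calls $E$ \emph{(uniformly) hyperbolic} if, over the lift, the tangent spaces split into a uniformly contracted and a uniformly expanded invariant subbundle.

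Let $G$ be a connected non-compact semisimple Lie group with finite center and Weyl group $\WC$. For a set $\Theta$ of simple roots, $\langle\Theta\rangle$ denotes the set of roots spanned by $\Theta$, and $b_\Theta$ the base point of the flag manifold $\F_\Theta$. We use the following results from \cite[Sec.~5]{DK}, the first of which goes back to \cite{BSM}.

\begin{theorem}\label{thm_dk}
Every right-invariant control system on $G$ determines an element $H_\phi$ of the closed positive Weyl chamber and elements $g_u\in G$, $u\in\UC$, with the following properties. Here $Z_\phi$ is the centralizer of $H_\phi$ and $\Theta(\phi)$ is the set of simple roots vanishing at $H_\phi$.
\begin{enumerate}
\item[(i)] The chain control sets $E_{\Theta,w}$ on $\F_\Theta$ are indexed by $\WC_{\Theta(\phi)}\backslash\WC/\WC_\Theta$. The fiber over $u$ of the lift of $E_{\Theta,w}$ is $g_uZ_\phi\cdot wb_\Theta$.
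\item[(ii)] $E_{\Theta,w}$ is hyperbolic iff these fibers are points iff $\langle\Theta(\phi)\rangle\subset w\langle\Theta\rangle$.
\item[(iii)] In that case the lift is the graph of a continuous map $x:\UC\to E_{\Theta,w}$. If in addition the system is locally accessible and $\inner E_{\Theta,w}\neq\emptyset$, then $E_{\Theta,w}$ is the closure of a control set.
\end{enumerate}
\end{theorem}

\subsection{Bilinear Systems}

A \emph{bilinear system} on a $\K$-vector space $V$ is given by
\begin{equation}\label{eq_bil}
  \dot z(t)=A(u(t))z(t),\quad u\in\UC,
\end{equation}
with an affine map $A:U\to\End(V)$. The space $\End(V)$ is the sum of $\mathfrak{sl}(V)$ and its center, which acts trivially on subspaces. Hence the system induced on $\Gr_k(V)$ comes from a right-invariant system on $\Sl(V)$.

Given $\gamma>0$, we call a measurable function $f$ on $\R$ \emph{tempered} if $\rme^{-\gamma|t|}f(t)$ is essentially bounded. We say that \eqref{eq_bil} has a \emph{$\gamma$-gap} if for no $u\in\UC$ there is a solution $z\ne0$ such that $\rme^{\gamma t}z(t)$ or $\rme^{-\gamma t}z(t)$ is bounded on $\R$. We put
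\begin{equation*}
  L(u):=\{z(0)\ :\ z\mbox{ is a tempered solution for the control }u\}.
\end{equation*}

\begin{lemma}\label{lem_gap}
If \eqref{eq_bil} has a $\gamma$-gap, then $L(u)$ has constant dimension $k$ and depends continuously on $u$. If $0<k<\dim V$, then $\{L(u):u\in\UC\}$ is a hyperbolic chain control set on $\Gr_k(V)$.
\end{lemma}

\begin{proof}
By the theorem of Selgrade \cite{Sel} and Sacker and Sell \cite{SS}, a linear flow without nonzero bounded orbits over a compact chain transitive base has an exponential dichotomy. Let $V=S_1(u)\oplus T_1(u)$ and $V=S_2(u)\oplus T_2(u)$ be the continuous splittings into stable and unstable subspaces for $A+\gamma$ and $A-\gamma$, respectively. Then $S_1\subset S_2$, $T_2\subset T_1$ and $L=T_1\cap S_2$. Consequently
\begin{equation}\label{eq_split}
  V=S_1(u)\oplus L(u)\oplus T_2(u),
\end{equation}
and $L$ is a continuous invariant subbundle over the connected space $\UC$.

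A $k$-plane close to $\Gr_k(T_1(u))$ is the graph of a linear map from a subspace of $T_1(u)$ to $S_1(u)$. Under the flow, the norm of this map decays at a uniform exponential rate. So $\{(u,x):x\subset T_1(u)\}$ is an attractor in $\UC\times\Gr_k(V)$, and likewise $\{(u,x):x\subset S_2(u)\}$ is a repeller. Their intersection is the graph of $L$, which is chain transitive because the flow on it is conjugate to the shift. A chain recurrent component that meets an attractor or a repeller is contained in it. Hence the graph of $L$ is a chain recurrent component, and Theorem \ref{thm_dk}(ii) applies.
\end{proof}

\section{Lifts to Covering Spaces}\label{sec_cover}

In this section $G$ is arbitrary. We say that $E\subset\F_\Theta$ \emph{lifts} to a covering of $\F_\Theta$ if the covering has a continuous section over $E$. (For control sets on the maximal compact subgroup, see Patr\~ao and dos Santos \cite{PS}.) The next proof joins the past of one control to the future of another, as is done for dominated sets of matrices in \cite{BG}.

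\begin{proposition}\label{prop_lift}
A hyperbolic chain control set $E\subset\F_\Theta$ lifts to the universal covering, and hence to every covering, of $\F_\Theta$.
\end{proposition}

\begin{proof}
Being a convex subset of a locally convex space, $\UC$ is simply connected and locally path connected. So the map $x$ of Theorem \ref{thm_dk}(iii) has a continuous lift $\tilde x$ to the universal covering. Since $x:\UC\to E$ is a quotient map, it suffices to show that $x(u)=x(v)$ implies $\tilde x(u)=\tilde x(v)$.

Let $u'$ coincide with $u$ for $t<0$ and with $v$ for $t\geq0$. The $u'$-trajectory through $x(u)$ stays in $E$, so $x(u')=x(u)=x(v)$. Therefore the paths
\begin{equation*}
  t\mapsto\tilde x(\theta_tu')\quad\mbox{and}\quad t\mapsto\tilde x(\theta_tv),\qquad t\geq0,
\end{equation*}
are lifts of the same trajectory. The controls $\theta_tu'$ and $\theta_tv$ agree on $[-t,\infty)$, so their distance tends to zero. By uniform continuity of $\tilde x$, the same holds for the two paths in the lift of a Riemannian metric. In such a metric, the distance between distinct points of a fiber has a positive lower bound. Hence the paths meet, and by uniqueness of lifts they coincide. This gives $\tilde x(u')=\tilde x(v)$. Reversing time, we obtain $\tilde x(u')=\tilde x(u)$.
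\end{proof}

\begin{corollary}\label{cor_criterion}
Let $G=\Sl(d,\R)$ and $\Theta$ be arbitrary, or let $G$ be split and $\Theta=\emptyset$. Then a chain control set $E\subset\F_\Theta$ is hyperbolic iff it lifts to the universal covering. In the first case, this is also equivalent to the orientability over $E$ of the tautological bundles of all members of the flag.
\end{corollary}

\begin{proof}
Hyperbolicity implies the lifting property, and the latter implies orientability. Assume that $E=E_{\Theta,w}$ is not hyperbolic. By Theorem \ref{thm_dk}(ii) there is a root $\beta\notin\langle\Theta\rangle$ with $\beta(w^{-1}H_\phi)=0$. Let $A_\beta$ be the standard generator of rotations in the copy of $\mathfrak{sl}(2,\R)$ belonging to $\beta$. It commutes with $w^{-1}H_\phi$. Thus, by Theorem \ref{thm_dk}(i), $E$ contains a translate of the loop
\begin{equation*}
  t\mapsto\exp(tA_\beta)\cdot b_\Theta,\quad 0\leq t\leq\pi.
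\end{equation*}

For $G=\Sl(d,\R)$, $A_\beta$ rotates the plane of two basis vectors $e_i,e_j$. The condition $\beta\notin\langle\Theta\rangle$ means that some member of the flag $b_\Theta$ contains exactly one of them. Its orientation is reversed along the loop.

In the second case we may take for $G$ the split form in the simply connected complex group, since $\F_\emptyset$ only depends on the Lie algebra. The maximal compact subgroup covers $\F_\emptyset$, and the lift of the loop starting at $1$ ends at $\exp(\pi A_\beta)=\beta^\vee(-1)$. This element differs from $1$, because the coroot $\beta^\vee$ belongs to a basis of the coroot lattice. So $E$ does not lift to this covering.
\end{proof}

\section{Hyperbolic Extensions of Bilinear Systems}\label{sec_ext}

In this section we show how to add state variables to a bilinear system so that a gap appears while prescribed solutions are preserved.

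\subsection{Realization of Kernels}

Fix $U$, $V$ and $\gamma>0$. Let $L^1_\gamma$ be the $L^1$-space of the measure $\rme^{\gamma|s|}\rmd s$ on $\R$. Let $\KC$ be the Banach space of continuous maps from $\UC$ into the $\End(V)$-valued $L^1_\gamma$-functions, with the supremum norm. For a fixed control $u$, a kernel $h\in\KC$ acts on tempered functions $f:\R\to V$ by
\begin{equation*}
  (h\star f)(t):=\int_\R h(\theta_tu)(s)f(t+s)\,\rmd s.
\end{equation*}
By a \emph{weight} we mean one of the functions $\omega(t)=\rme^{\gamma t}$, $\rme^{-\gamma t}$, $\rme^{\gamma|t|}$, and we write $\|f\|_\omega$ for the essential supremum of $|f|/\omega$. From $\omega(t+s)\leq\omega(t)\rme^{\gamma|s|}$ we get
\begin{equation}\label{eq_young}
  \|h\star f\|_\omega\leq\|h\|\,\|f\|_\omega.
\end{equation}

An affine map $F:U\to\End(W)$ is called a \emph{filter} if, for every $u\in\UC$ and every tempered $g$, the equation $\dot\zeta=F(u(t))\zeta+g$ has exactly one tempered solution. A kernel $h$ is \emph{realizable} if there are a filter $F$ and linear maps $B:V\to W$, $C:W\to V$ such that, for all $u$ and all tempered $f$, the tempered solution for $g=Bf$ satisfies $C\zeta=h\star f$.

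\begin{lemma}\label{lem_dense}
The realizable kernels are dense in $\KC$.
\end{lemma}

\begin{proof}
Direct sums of filters show that the realizable kernels form a linear subspace. Let $\RC$ be its closure. The proof has three steps.

\emph{Step 1.} For $\lambda>\gamma$, the unique tempered solutions of
\begin{equation}\label{eq_elem}
  \dot\eta=-\lambda\eta+f\quad\mbox{and}\quad\dot\eta=\lambda\eta-f
\end{equation}
are $\int g(s)f(t+s)\,\rmd s$, where $g$ is the restriction of $\rme^{-\lambda|s|}$ to $s<0$ and to $s>0$, respectively. Call these functions $g$ \emph{elementary}. They span a dense subspace of $L^1_\gamma$, by duality and the injectivity of the Laplace transform. Hence $\RC$ contains all kernels that do not depend on $u$.

\emph{Step 2.} The formula $(S_\tau h)(u)(s):=h(\theta_\tau u)(s-\tau)$ defines a group of operators on $\KC$ with $\|S_\tau\|\leq\rme^{\gamma|\tau|}$. It is strongly continuous, because $h$ is uniformly continuous and has compact image. For a real function $g\in L^1_\gamma$ and an affine function $a:U\to\R$ put
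\begin{equation*}
  \ell_{g,a}(u):=\int_\R g(\tau)a(u(\tau))\,\rmd\tau,\qquad
  (T_{g,a}h)(u):=\int_\R g(\tau)a(u(\tau))(S_\tau h)(u)\,\rmd\tau.
\end{equation*}
The function $\ell_{g,a}$ is continuous on $\UC$. So is $T_{g,a}h$, being a uniform limit of finite sums $\sum_i\ell_{g_i,a}S_{\tau_i}h$. We have $\|T_{g,a}h\|\leq\|g\|\,\|a\|_\infty\|h\|$ and
\begin{equation*}
  ((T_{g,a}h)\star f)(t)=\int_\R g(\tau)a(u(t+\tau))(h\star f)(t+\tau)\,\rmd\tau.
\end{equation*}
If $h$ is realized by $(F,B,C)$ and $g$ is elementary, we append the corresponding equation \eqref{eq_elem} with $a(u(t))C\zeta$ in place of $f$. The resulting block triangular system is a filter, and with output $\eta$ it realizes $T_{g,a}h$. By density, $T_{g,a}\RC\subset\RC$ for all $g$ and $a$. Taking $a=1$ and concentrating $g$ at $\tau$, we also obtain $S_\tau\RC\subset\RC$.

\emph{Step 3.} Let $h\in\RC$ and let $g$ have compact support. Write $g=\sum_ig_i$, where $g_i$ is the restriction of $g$ to an interval of length at most $\delta$ containing a point $\tau_i$, and the intervals are disjoint. Then
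\begin{equation*}
  \Bigl\|\sum_iT_{g_i,a}S_{-\tau_i}h-\ell_{g,a}h\Bigr\|\leq\|g\|\,\|a\|_\infty\sup_{|\tau|\leq\delta}\|S_\tau h-h\|,
\end{equation*}
and letting $\delta\to0$ gives $\ell_{g,a}h\in\RC$. The continuous real functions $\ell$ on $\UC$ with $\ell\RC\subset\RC$ form a closed algebra containing the constants. We have just seen that it separates points, so it contains all continuous functions. By Step 1 and a partition of unity on $\UC$, it follows that $\RC=\KC$.
\end{proof}

\subsection{The Extension}

Let $\Omega,R:U\to\End(V)$ be affine maps such that $\Omega$ is skew-adjoint and $R$ is self-adjoint with $0\leq R\leq1$ at every point of $U$. Let $\psi_{t,u}$ be the fundamental solution of $\dot\xi=\Omega(u(t))\xi$, which is unitary. The unobservable subspace for the output $R\xi$ is
\begin{equation*}
  \NC(u):=\{\xi\in V\ :\ R(u(t))\psi_{t,u}\xi=0\mbox{ for almost all }t\in\R\}.
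\end{equation*}

\begin{proposition}\label{prop_ext}
Assume the following:
\begin{enumerate}
\item[(A)] There is a continuous map $\Lambda:\UC\to\Gr_k(V)$ with $\NC(u)\subset\Lambda(u)$ for all $u$.
\item[(B)] There is $u_0\in U$ with $\Omega(u_0)=0$ and $\dim\ker R(u_0)=k$.
\end{enumerate}
Then there are $\gamma>0$ and a bilinear system with control range $U$ on a space $\hat V\supset V$ that has a $\gamma$-gap and satisfies
\begin{equation*}
  \dim L(u)=k\quad\mbox{and}\quad L(u)\cap V=\NC(u)\quad\mbox{for all }u\in\UC.
\end{equation*}
\end{proposition}

\begin{proof}
Let $Q(u)$ be the orthogonal projection with kernel $\Lambda(u)$. Since $Q(\theta_su)\to Q(u)$ uniformly as $s\to0$, we can fix $\gamma$ so large that
\begin{equation}\label{eq_gamma}
  \int_\R\rme^{-\gamma|s|}\Bigl(\max_U\|\Omega\|+2\gamma\|Q(\theta_su)-Q(u)\|\Bigr)\rmd s\leq\frac14\quad\mbox{for all }u\in\UC.
\end{equation}
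Then we fix $\ep\in(0,1)$ with $2\ep(1+\gamma)/(1-\ep)\leq\gamma/8$. We will imitate the damping term $-2\gamma Q(\theta_tu)\xi$ by a feedback that is driven by $R\xi$ alone. The proof has five steps.

\emph{Step 1.} We recover the observable part of the state from the output. Put
\begin{equation*}
  \rho(s,u):=\rme^{-2\gamma|s|}\psi_{s,u}^*R(u(s))\psi_{s,u},\qquad\Gamma(u):=\int_\R\rho(s,u)\,\rmd s.
\end{equation*}
The Gramian $\Gamma(u)$ is positive semidefinite with kernel $\NC(u)$. Integrals of $\rho(\cdot,u)$ over fixed intervals are continuous in $u$, since $\psi_{s,u}$ is jointly continuous and $R$ is affine. Therefore
\begin{equation*}
  g_1(u)(s):=\rme^{-2\gamma|s|}\psi_{s,u}^*,\qquad
  g_2(u)(s):=-\operatorname{sgn}(s)\Bigl(\int_{\{r\,:\,r/s>1\}}\rho(r,u)\,\rmd r\Bigr)\psi_{s,u}^*
\end{equation*}
are continuous in $u$ for each $s\neq0$. Both are bounded by a multiple of $\rme^{-2\gamma|s|}$, so $g_1,g_2\in\KC$. Suppose that $\xi$ and $v$ are tempered and $\dot\xi=\Omega(u(t))\xi+v$. Then
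\begin{equation*}
  \xi(0)=\psi_{r,u}^*\xi(r)-\int_0^r\psi_{s,u}^*v(s)\,\rmd s.
\end{equation*}
We multiply by $\rho(r,u)$, integrate over $r$ and use Fubini's theorem. Doing the same for all time shifts, and writing $R\xi$ for $t\mapsto R(u(t))\xi(t)$, we obtain
\begin{equation}\label{eq_gram}
  \Gamma(\theta_tu)\xi(t)=(g_1\star R\xi)(t)+(g_2\star v)(t).
\end{equation}

Next, we claim that $Q-Q(\Gamma+\delta)^{-1}\Gamma=\delta Q(\Gamma+\delta)^{-1}$ tends to zero uniformly on $\UC$ as $\delta\searrow0$. Let $\delta_i\to0$, $u_i\to u$, $|\xi_i|=1$ and $\eta_i:=\delta_i(\Gamma(u_i)+\delta_i)^{-1}\xi_i$. Then $|\eta_i|\leq1$ and $|\Gamma(u_i)\eta_i|\leq\delta_i$. So all limit points of $(\eta_i)$ lie in $\NC(u)$, and (A) gives $Q(u_i)\eta_i\to0$. This proves the claim. Hence, for small $\delta$, the continuous map $P:=-2\gamma Q(\Gamma+\delta)^{-1}$ satisfies
\begin{equation}\label{eq_P}
  \|P(u)\Gamma(u)+2\gamma Q(u)\|\leq\ep\quad\mbox{for all }u\in\UC.
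\end{equation}

\emph{Step 2.} We close the loop. By Lemma \ref{lem_dense} there are realizable kernels $h_i$ with $\|h_i-Pg_i\|\leq\ep$, $i=1,2$. The direct sum of their realizations is a filter $F$ on a space $W$, with input maps $B_1,B_2$ and the sum $C$ of the two output maps. On $V':=V\oplus W$ consider the bilinear system
\begin{equation}\label{eq_loop}
\begin{aligned}
  \dot\xi&=\Omega(u(t))\xi+C\zeta,\\
  \dot\zeta&=F(u(t))\zeta+B_1R(u(t))\xi+B_2C\zeta.
\end{aligned}
\end{equation}
For $\xi_0\in\NC(u)$ it has the bounded solution $(\psi_{t,u}\xi_0,0)$.

Let $\omega$ be a weight and $(\xi,\zeta)$ a solution of finite $\omega$-norm. It is tempered, so $v:=C\zeta$ satisfies $v=h_1\star R\xi+h_2\star v$. Put $f(t):=v(t)+2\gamma Q(\theta_tu)\xi(t)$. From \eqref{eq_young}, \eqref{eq_gram} and \eqref{eq_P} we get
\begin{equation*}
  \|f\|_\omega\leq2\ep\|\xi\|_\omega+\ep\|v\|_\omega\leq2\ep(1+\gamma)\|\xi\|_\omega+\ep\|f\|_\omega.
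\end{equation*}
By the choice of $\ep$ this yields
\begin{equation}\label{eq_damped}
  \dot\xi=\bigl(\Omega(u(t))-2\gamma Q(\theta_tu)\bigr)\xi+f,\qquad\|f\|_\omega\leq\frac\gamma8\|\xi\|_\omega.
\end{equation}
Moreover, $\xi=0$ implies $C\zeta=0$, and then $\zeta=0$ because $F$ is a filter.

\emph{Step 3.} We show that \eqref{eq_loop} has a $\gamma$-gap. Take $\omega(t)=\rme^{\pm\gamma t}$ in Step 2, so that $\eta:=\xi/\omega$ is bounded. For fixed $t_0$ we have $\dot\eta=M\eta+g$ with
\begin{equation*}
  M:=\mp\gamma-2\gamma Q(\theta_{t_0}u),\qquad
  g:=\bigl(\Omega(u(t))-2\gamma(Q(\theta_tu)-Q(\theta_{t_0}u))\bigr)\eta+f/\omega.
\end{equation*}
The constant operator $M$ is self-adjoint with eigenvalues in $\{\gamma,-\gamma,-3\gamma\}$. The Green's function formula for bounded solutions, together with \eqref{eq_gamma} and \eqref{eq_damped}, gives
\begin{equation*}
  |\eta(t_0)|\leq\int_\R\rme^{-\gamma|s|}|g(t_0+s)|\,\rmd s\leq\Bigl(\frac14+\frac2\gamma\cdot\frac\gamma8\Bigr)\|\eta\|_\infty=\frac12\|\eta\|_\infty.
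\end{equation*}
As $t_0$ is arbitrary, $\xi=0$ and hence $\zeta=0$.

\emph{Step 4.} We show that the tempered solutions of \eqref{eq_loop} form a space of dimension $k$. By Lemma \ref{lem_gap} it suffices to consider the constant control $u_0$. By (A) and (B), $\NC(u_0)=\Lambda(u_0)$, and this $k$-plane consists of equilibria. Write $Q=Q(u_0)$ and let $(\xi,\zeta)$ be a tempered solution. After subtracting one of these equilibria we have $(1-Q)\xi(0)=0$. Then \eqref{eq_damped}, with $\omega(t)=\rme^{\gamma|t|}$, implies
\begin{equation*}
  (1-Q)\xi(t)=\int_0^t(1-Q)f(s)\,\rmd s,\qquad Q\xi(t)=\int_{-\infty}^t\rme^{-2\gamma(t-s)}Qf(s)\,\rmd s.
\end{equation*}
Each of these functions has $\omega$-norm at most $\|f\|_\omega/\gamma$. So $\|\xi\|_\omega\leq\frac14\|\xi\|_\omega$, and the solution vanishes.

\emph{Step 5.} Finally, we add variables that detect every deviation from the unobservable solutions. Write \eqref{eq_loop} as $\dot z=A(u(t))z$, put $O(u)(\xi,\zeta):=(R(u)\xi,\zeta)$ for $u\in U$, and fix $\lambda>2\gamma+\max_U\|A\|$. On $\hat V:=V'\oplus V'\oplus V'$, which contains $V$ in its first summand, consider
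\begin{equation*}
  \dot z=A(u(t))z,\qquad\dot\eta_\pm=\bigl(\pm\lambda-A(u(t))^*\bigr)\eta_\pm+O(u(t))z.
\end{equation*}
By the choice of $\lambda$, the maps $\pm\lambda-A^*$ are filters. So each tempered solution $z$ extends uniquely to a tempered solution $(z,\eta_+,\eta_-)$. By Steps 3 and 4, the new system has a $\gamma$-gap and $\dim L(u)=k$. The solutions $z=(\psi_{t,u}\xi_0,0)$ with $\xi_0\in\NC(u)$ extend by $\eta_\pm=0$, which shows $\NC(u)\subset L(u)\cap V$.

For any tempered solution, $p_\pm:=\langle\eta_\pm,z\rangle$ grows at most like $\rme^{2\gamma|t|}$ and satisfies $\dot p_\pm=\pm\lambda p_\pm+\langle Oz,z\rangle$. Consequently,
\begin{equation*}
  p_-(0)-p_+(0)=\int_\R\rme^{-\lambda|t|}\bigl(\langle R(u(t))\xi(t),\xi(t)\rangle+|\zeta(t)|^2\bigr)\rmd t.
\end{equation*}
If the initial value lies in $V$, the left-hand side vanishes. Then $\zeta=0$ and $R\xi=0$, so $\xi(t)=\psi_{t,u}\xi(0)$ and $\xi(0)\in\NC(u)$.
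\end{proof}

\section{Linear Sections of Hyperbolic Chain Control Sets}\label{sec_main}

In this section we construct, for a given set of $k$-planes, a system to which Proposition \ref{prop_ext} applies. Let $X\subset\Gr_k(\K^n)$ be nonempty and compact, with $n\geq3$. If $\K=\R$, assume that the planes in $X$ are oriented in a continuous way. Choose a Cantor set $Y\subset[0,1]$ and a continuous surjection $y\mapsto x_y$ from $Y$ onto $X$. Let $J$ be the join of two copies of $Y$, that is, the quotient of $Y\times Y\times[-1,1]$ in which $(y,y',-1)$ depends only on $y$ and $(y,y',1)$ only on $y'$.

\begin{lemma}\label{lem_join}
There is a continuous null-homotopic map $\chi:J\to\Gr_k(\K^n)$ with
\begin{equation*}
  \chi(y,y',-1)=x_y,\qquad\chi(y,y',1)=x_{y'},\qquad\chi(y,y',\sigma)\supset x_y\cap x_{y'}.
\end{equation*}
\end{lemma}

\begin{proof}
For $x,x'\in X$ there is an isomorphism $p:x\to x'$ that is the identity on $x\cap x'$ and, if $\K=\R$, preserves the orientations. Indeed, for $x=x'$ we take the identity, and otherwise the sign of the image of one basis vector is at our disposal. The subspace $D:=(1-p)x\oplus(x+x')^\perp$ is a common complement of $x$ and $x'$, and $p$ is the projection along $D$. For all nearby pairs in $X\times X$, $D$ is still a common complement along which the projection preserves the orientations. Since $Y\times Y$ is compact and totally disconnected, we can thus choose such a complement for $(x_y,x_{y'})$ as a locally constant function of $(y,y')$. With the corresponding projections $p_{y,y'}:x_y\to x_{y'}$ put
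\begin{equation*}
  \chi(y,y',\sigma):=\Bigl(\frac{1-\sigma}2+\frac{1+\sigma}2\,p_{y,y'}\Bigr)x_y.
\end{equation*}
The operator in parentheses is the identity modulo $D$, hence injective. So $\chi$ is continuous and has the three stated properties.

Let $\tilde\chi:=\chi$ if $\K\neq\R$. If $\K=\R$, let $\tilde\chi$ be the lift of $\chi$ to the oriented Grassmannian given by the above operators. In all cases the target of $\tilde\chi$ is a simply connected compact manifold, because $n\geq3$. A continuous map $r:Y\to Y$ with finite image induces a map $r_J:J\to J$ whose image is a finite graph. Hence $\tilde\chi\circ r_J$ is null-homotopic. If $r$ is close to the identity, then $\tilde\chi\circ r_J$ is uniformly close, and therefore homotopic, to $\tilde\chi$.
\end{proof}

We now let each $x_y$ travel along a track of its own. Let $e_0,\ldots,e_3$ be the standard basis of $\R^4$. For $y\in Y$ and $\sigma\in[-1,1]$ put
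\begin{equation*}
  \iota_y:=\tfrac1{\sqrt2}(e_1+\cos y\,e_2+\sin y\,e_3),\qquad c(\sigma,y):=\cos\sigma\,e_0+\sin\sigma\,\iota_y.
\end{equation*}
The skew-symmetric matrix $I_y:=\iota_ye_0^T-e_0\iota_y^T$ satisfies $I_yc(\sigma,y)=\partial_\sigma c(\sigma,y)$. Let $V:=\K^n\otimes_\R\R^4$ and identify $\K^n$ with $\K^n\otimes e_0$. Let $R_{\sigma,y}$ be the orthogonal projection of $V$ with kernel $x_y\otimes c(\sigma,y)$, and put
\begin{equation*}
  \mu(\sigma,y):=\bigl((1-\sigma^2)\,1\otimes I_y,\ R_{\sigma,y}\bigr)\in\End(V)\times\End(V).
\end{equation*}
We take the convex hull of the compact image of $\mu$ as the control range $U$, and the two coordinate projections as $\Omega$ and $R$. Condition (B) holds with $u_0=\mu(1,y)$.

For $j=(y,y',\sigma)\in J$ let $\sigma(t)$ be the solution of $\dot\sigma=1-\sigma^2$ with initial value $\sigma$, and define
\begin{equation*}
  u_j(t):=\begin{cases}\mu(\sigma(t),y)&\mbox{if }\sigma(t)<0,\\ \mu(\sigma(t),y')&\mbox{if }\sigma(t)\geq0,\end{cases}
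  \qquad
  c_j:=\begin{cases}c(\sigma,y)&\mbox{if }\sigma<0,\\ c(\sigma,y')&\mbox{if }\sigma\geq0.\end{cases}
\end{equation*}
The map $j\mapsto c_j$ is continuous, since $c(0,y)=e_0$.

\begin{lemma}\label{lem_tracks}
The map $j\mapsto u_j$ embeds $J$ into $\UC$, and $\NC(u)=0$ for $u$ outside its image. For $j=(y,y',\sigma)$ we have
\begin{equation*}
  \NC(u_j)=\begin{cases}x_y\otimes c_j&\mbox{if }\sigma=-1,\\ (x_y\cap x_{y'})\otimes c_j&\mbox{if }|\sigma|<1,\\ x_{y'}\otimes c_j&\mbox{if }\sigma=1.\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
The map is continuous by dominated convergence. The point $\mu(\sigma,y)$ determines $c(\sigma,y)$, hence $\sigma$, and also $y$ if $\sigma\neq0$. So the map is injective, and thus an embedding of the compact space $J$. If $a\otimes c_j$ lies in the stated subspace, then $a\otimes c_{(y,y',\sigma(t))}$ solves $\dot\xi=\Omega(u_j(t))\xi$ and has zero output. This proves one inclusion.

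Conversely, let $u\in\UC$ and let $\xi\neq0$ solve $\dot\xi=\Omega(u(t))\xi$ with $R\xi=0$. For almost every $t$ write $u(t)=\sum_l\lambda_l\mu(\sigma_l,y_l)$ as a finite convex combination with $\lambda_l>0$, all data depending on $t$. As the $R_{\sigma_l,y_l}$ are positive semidefinite,
\begin{equation}\label{eq_support}
  \xi(t)\in x_{y_l}\otimes c(\sigma_l,y_l)\quad\mbox{for all }l.
\end{equation}
By continuity, for every $t$ we have $\xi(t)=a(t)\otimes c(t)$ with $c(t)=c(\sigma(t),y(t))$ for some $\sigma(t)$ and $y(t)$. Denote components with respect to $e_0,\ldots,e_3$ by $\xi_i$ and $c_i$. Then $c_0\geq\cos1>0$ and $c_i/c_0=\langle\xi_0,\xi_i\rangle/|\xi_0|^2$. Since $|\xi|$ is constant, it follows that $c$, $a$ and $\sigma=\arcsin(\sqrt2c_1)$ are uniquely determined Lipschitz functions of $t$. In particular, \eqref{eq_support} gives $c(\sigma_l,y_l)=c(t)$ and $\sigma_l=\sigma(t)$. The differential equation now reads
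\begin{equation*}
  \dot a\otimes c+a\otimes\dot c=a\otimes(1-\sigma^2)\sum_l\lambda_l\,\partial_\sigma c(\sigma,y_l).
\end{equation*}
The vectors $\dot c$ and $\partial_\sigma c(\sigma,y_l)$ are orthogonal to $c$, so $\dot a=0$. Comparing the $e_1$-components then yields $\dot\sigma=1-\sigma^2$. Thus $\sigma(t)$ has at most one zero.

On an interval where $\sigma(t)\neq0$, all $y_l$ equal $y(t)$. There $u(t)=\mu(\sigma(t),y(t))$ and $\dot c=\dot\sigma\,\partial_\sigma c(\sigma,y(t))$. Hence the locally Lipschitz function $\iota_{y(t)}=(c-\cos\sigma\,e_0)/\sin\sigma$ has derivative zero, and $y(t)$ is constant on the interval. So $u=u_j$ for some $j\in J$, and \eqref{eq_support} shows that $\xi(0)$ lies in the stated subspace.
\end{proof}

We have now assembled everything that is needed for the main result.

\begin{theorem}\label{thm_main}
Let $\K\in\{\R,\C,\HH\}$ and $0<k<n$. For a nonempty compact set $X\subset\Gr_k(\K^n)$ the following are equivalent:
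\begin{enumerate}
\item[(i)] $\K\neq\R$, or the tautological bundle is orientable over $X$.
\item[(ii)] For some $d\geq n$, a right-invariant system on $\Sl(d,\K)$ has a hyperbolic chain control set $E\subset\Gr_k(\K^d)$ with $X\subset E$.
\item[(iii)] The system in (ii) can be chosen such that $E\cap\Gr_k(\K^n)=X$.
\item[(iv)] For every neighborhood $X'$ of $X$ in $\Gr_k(\K^n)$, the system in (ii) can be chosen such that the Lie algebra rank condition holds on $\Sl(d,\K)$, $E$ is the closure of a control set, and
\begin{equation*}
  X\subset\inner E,\qquad E\cap\Gr_k(\K^n)\subset X'.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (iii) and (iv) implies (ii), and (ii) implies (i) by Proposition \ref{prop_lift}, applied to the oriented Grassmannian. Assume (i). Increasing $n$ if necessary, we may use the preceding constructions.

We first prove (iii). Regard $J$ as a closed subset of $\UC$. The null-homotopic map $\chi$ of Lemma \ref{lem_join} extends to a continuous map $\bar\chi:\UC\to\Gr_k(\K^n)$ by Borsuk's homotopy extension theorem. The map $j\mapsto c_j$ takes values in an open hemisphere, so by Tietze's theorem it extends to a continuous map $\bar c$ from $\UC$ to that hemisphere. By Lemmas \ref{lem_join} and \ref{lem_tracks},
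\begin{equation*}
  \Lambda(u):=\bar\chi(u)\otimes\bar c(u)
\end{equation*}
satisfies condition (A). Let $\dot z=\hat A(u(t))z$ be the system on $\hat V\cong\K^d$ given by Proposition \ref{prop_ext}. By Lemma \ref{lem_gap}, $E:=\{L(u):u\in\UC\}$ is a hyperbolic chain control set. Since $L(u)\cap V=\NC(u)$, the plane $L(u)$ lies in $\K^n\otimes e_0$ iff $\NC(u)$ is a $k$-dimensional subspace of $\K^n\otimes e_0$. By Lemma \ref{lem_tracks}, this happens iff $u=u_{(y,y',0)}$ with $x_y=x_{y'}$, and then $L(u)=x_y$. Hence $E\cap\Gr_k(\K^n)=X$.

To prove (iv), consider the system $\dot z=(\hat A(u(t))+B(t))z$ with an additional control $B(t)\in\End(\hat V)$, $\|B(t)\|\leq\ep$. Denote its set of control functions by $\UC_\ep$. For $\ep>0$ the control vector fields span $\mathfrak{sl}(\hat V)$, so the rank condition holds.

For small $\ep$ this system has a $\gamma$-gap. Otherwise there are a sign, numbers $\ep_i\to0$ and solutions $z_i$ for controls in $\UC_{\ep_i}$ such that, after a time shift and a rescaling, $|\rme^{\pm\gamma t}z_i(t)|\leq1$ for all $t$ and $|z_i(0)|\geq1/2$. By compactness and continuity of the control flow, a subsequence converges to a solution with $B=0$ and the same bounds. This contradicts the gap of the original system.

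By Lemma \ref{lem_gap}, $L$ thus extends to a continuous map $\UC_{\ep_0}\to\Gr_k(\hat V)$ for some $\ep_0>0$, and $E_\ep:=L(\UC_\ep)$ is a hyperbolic chain control set for each $\ep\leq\ep_0$. As $\ep\searrow0$, the compact sets $\UC_\ep$ decrease to $\UC\times\{0\}$, so the sets $E_\ep$ decrease to $E$. Therefore $E_\ep\cap\Gr_k(\K^n)\subset X'$ for small $\ep>0$.

Finally, take a smooth function $b$ with compact support and $b(0)=1$, and put $g(t):=\exp(b(t)Z)$ for $Z\in\End(\hat V)$. If $z$ is a tempered solution for $(u,0)$, then $gz$ is one for $(u,B)$ with
\begin{equation*}
  B=g\hat A(u)g^{-1}-\hat A(u)+\dot gg^{-1}.
\end{equation*}
For all sufficiently small $Z$ we have $\|B(t)\|\leq\ep$, and hence $\exp(Z)L(u)\in E_\ep$. So $X\subset E\subset\inner E_\ep$, and $E_\ep$ is the closure of a control set by Theorem \ref{thm_dk}(iii).
\end{proof}

\begin{corollary}\label{cor_big}
There are right-invariant systems on $\Sl(d,\K)$, satisfying the rank condition, with a hyperbolic chain control set $E\subset\Gr_k(\K^d)$ that has either of the following properties. The dimension $d$ depends on the given data.
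\begin{enumerate}
\item[(i)] For $\K=\C$ or $\HH$ and given $n>k$, $\Gr_k(\K^n)\subset\inner E$. Such a set $E$ is not contractible in $\Gr_k(\K^d)$, and so it lies in no open Bruhat cell.
\item[(ii)] A given finite simplicial complex embeds into $\inner E$ so that the tautological bundle restricts to a given $\K$-vector bundle of rank $k$, assumed to be orientable if $\K=\R$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm_main}(iv) to $X=\Gr_k(\K^n)$, over which the tautological bundle is nontrivial. For (ii), realize the complex in some $\R^m$ and choose a classifying map $f$ with values in some $\Gr_k(\K^n)$. The map $q\mapsto f(q)\otimes(1,q)$ into $\Gr_k(\K^n\otimes\R^{m+1})$ is injective and classifies the same bundle. Apply the theorem to its image.
\end{proof}

\begin{remark}
Both stable and unstable directions are needed in these examples. Let $k=1$ and suppose that the set $E$ of Lemma \ref{lem_gap} contains all lines in $\K^n$. In \eqref{eq_split}, $T_2(u)$ depends only on the past of $u$, and $S_1(v)\oplus L(v)$ only on the future of $v$. Joining the two controls shows that $L(v)\cap T_2(u)=0$ for all $u,v$. Hence $\K^n\cap T_2(u)=0$, which gives $\dim S_1\geq n-1$. By symmetry $\dim T_2\geq n-1$, so the dimension of the system is at least $2n-1$.
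\end{remark}

\begin{remark}
Theorem \ref{thm_main} does not extend to flags with several members, even over $\C$. Let $E$ be a hyperbolic chain control set of flags $\ell\subset p\subset\C^d$ of dimensions $1$ and $2$. By Theorem \ref{thm_dk}, there are simple eigenvalues $a_1\neq a_2$ of $H_\phi$ such that $E$ consists of the flags $\ell_1(u)\subset\ell_1(u)\oplus\ell_2(u)$, where $\ell_i(u)$ is the $a_i$-eigenline of $g_uH_\phi g_u^{-1}$. The lines $\ell_1(u)$ and the lines $\ell_2(u)$ fill two disjoint chain control sets on projective space. Hence $E$ never contains all flags with a fixed plane $p$.
\end{remark}

\end{document}
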